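\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[textwidth=16cm,textheight=23cm]{geometry}
\theoremstyle{definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Rem}{\textit{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bb}{{\boldsymbol{\beta}}}
\newcommand{\bP}{{\boldsymbol{\Psi}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}^f}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short convergence proof for the emulator-based\\ calibration of computer codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
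\maketitle

\begin{abstract}
When a computer code is too slow to be run inside an MCMC algorithm, its parameters are commonly calibrated through a Gaussian process emulator. Damblin, Barbillon, Keller, Pasanisi and Parent showed that, as the design fills the input space, the resulting posterior distribution converges in Kullback-Leibler divergence to the one based on the code itself. We give a simpler proof. Taylor's formula in one real variable bounds the divergence by the integrated mean squared error of the emulator, and a comparison with the nearest design point bounds this error. No determinant or inverse covariance matrix has to be estimated, and no theorem of approximation theory is quoted. The argument gives an explicit bound and extends to maximum likelihood estimates of the trend and the variance.
\end{abstract}

\section{Introduction}

A recurring task in uncertainty quantification is to infer the parameters of a computer code from field measurements. In the Bayesian approach to this calibration problem \citep{Koh01}, the answer is a posterior distribution, called here the actual posterior distribution (APD). Sampling it takes many runs of the code. An expensive code is therefore replaced with a Gaussian process emulator (GPE) fitted on a design of experiments \citep{Sacks89}, which leads to a surrogate posterior distribution (SPD).

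\citet[Proposition 1]{Dam18} justified this practice by proving that the Kullback-Leibler (KL) divergence between the APD and the SPD tends to zero for space-filling designs. Their proof establishes the uniform convergence of the log-likelihoods. It introduces an intermediate likelihood, takes error estimates for the mean and variance of the GPE from \citet{Scha95}, controls a determinant by the inequality of arithmetic and geometric means, and expands an inverse matrix in a Neumann series.

Related results have been obtained for Bayesian inverse problems. \citet{ST18} analyzed the SPD in the Hellinger distance, and \citet{Teck20} allowed for estimated hyper-parameters. Recent work uses the same distance \citep{Rei26,Sal26}, convergence in which does not imply convergence in KL divergence. For deterministic surrogates, KL bounds go back to \citet{MX09}, and bounds of second order in the surrogate error are due to \citet{Bir14} and \citet{YZ17}. \citet{Spr20} bounded the divergence in terms of the $L^1$ distance between two general log-likelihoods. In our setting, that distance would still have to be estimated. The closest result is Theorem 1 of \citet{Vil24}, which concerns the same divergence and the same surrogate likelihood. It also goes through a determinant inequality, and it contains an assumed bound on the ratio of the two normalizing constants.

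Our proof never estimates this ratio on its own. We merge it with the rest of the divergence, where it cancels the first order term. What remains is a function of one real variable whose second derivative is less than $2$. The resulting inequality holds for every random surrogate, without any boundedness assumption, and to our knowledge it is new. The tools are classical. The merging step amounts to passing to the KL divergence of unnormalized densities \citep{Csi91}, as in \citet[Appendix D]{Sen25}. The view of the GPE as an orthogonal projection, and its comparison with a single design point, are standard in the theory of kriging \citep[see][]{WS93,VB09}.

Section \ref{sec:frame} sets up the model and states the result. Section \ref{sec:design} discusses what the bounds say about designs and tests their sharpness on an example. Section \ref{sec:conc} concludes, and the complete proof follows it.

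\section{Calibration framework}
\label{sec:frame}

\subsection{Notations and statistical model}

The code is a real function $y$ of $\bv=(\bx,\boldsymbol{\tau})\in\cX\times\cT\subset\R^d\times\R^p$, where $\bx$ gathers the control variables and $\boldsymbol{\tau}$ the parameters. Measurements $\bz\in\R^n$ are taken at the locations $\mathbf{X}^f=(\bx^f_1,\dots,\bx^f_n)$. Write $\bD_\bt=\big((\bx^f_i,\bt)\big)_{1\le i\le n}$. A function applied to a list of inputs denotes the column vector of its values. The model is
\[
\bz=y(\bD_\bt)+\boldsymbol{\epsilon},\qquad \boldsymbol{\epsilon}\sim\mathcal{N}(0,\lambda^2\mathbf{I}_n),
\]
with $\lambda>0$ known. Given a prior probability distribution $\pi$ on $\cT$, the APD is $\pi(\bt|\bz)=\cL(\bt)\pi(\bt)/Z$, where
\begin{equation}
\label{eq:L}
\cL(\bt)=\exp\Big(-\frac{\|\bz-y(\bD_\bt)\|^2}{2\lambda^2}\Big),\qquad Z=\int_\cT\cL\dd\pi\in(0,1].
\end{equation}

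\subsection{Gaussian process emulator}

Consider a Gaussian process with trend $m_\bb=g(\cdot)^T\bb$, variance $\sigma^2$ and correlation function $C=C_\bP$. The regression functions $g=(g_1,\dots,g_s)^T$ are linearly independent and uniformly continuous, for instance monomials on a bounded domain. For a design $\bD_M=(\bv_1,\dots,\bv_M)$, let $c(\bv)=(C(\bv,\bv_j))_j$ and let $\Sigma=(C(\bv_i,\bv_j))_{i,j}$, which is taken to be invertible as usual. Conditioning on the runs $y(\bD_M)$ gives the GPE $Y_M$, a Gaussian process with mean and covariance
\begin{align}
\label{eq:mean}
\mu^M(\bv)&=m_\bb(\bv)+c(\bv)^T\Sigma^{-1}\big(y(\bD_M)-m_\bb(\bD_M)\big),\\
\label{eq:var}
V^M(\bv,\bv')&=\sigma^2\big(C(\bv,\bv')-c(\bv)^T\Sigma^{-1}c(\bv')\big).
\end{align}
We denote by $\cH$ the reproducing kernel Hilbert space of $C$. It contains the functions $k_\bv=C(\bv,\cdot)$, and $\langle f,k_\bv\rangle_\cH=f(\bv)$ for all $f\in\cH$.

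\citet{Dam18} define the SPD with estimated GPE parameters and write their proof for fixed ones. We treat two cases accordingly.
\begin{itemize}
\item \textit{Known parameters.} The values of $\bb$ and $\sigma^2$ do not depend on $M$.
\item \textit{Estimated parameters.} The maximum likelihood estimates are plugged into (\ref{eq:mean}) and (\ref{eq:var}). That is, $\hat\bb$ minimizes
\[
q(\bb)=\big(y(\bD_M)-m_\bb(\bD_M)\big)^T\Sigma^{-1}\big(y(\bD_M)-m_\bb(\bD_M)\big),
\]
and $\hat\sigma^2=q(\hat\bb)/M$. The estimation of $\bP$ is addressed in Remark \ref{rem:psi}.
\end{itemize}

\subsection{Calibration through the GPE}

In the surrogate model, $\bz$ is a realization of $Y_M(\bD_\bt)+\boldsymbol{\epsilon}$, the two terms being independent. This sum is Gaussian with mean $\mu^M(\bD_\bt)$ and covariance $V^M(\bt)+\lambda^2\mathbf{I}_n$, where $V^M(\bt)$ is the covariance matrix of $Y_M(\bD_\bt)$. The surrogate likelihood is its density at $\bz$. Computing this density by conditioning on the first term, and dropping the factor $(2\pi\lambda^2)^{-n/2}$ as in (\ref{eq:L}), we obtain
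\begin{equation}
\label{eq:LC}
\cL^C(\bt)=\E\exp\Big(-\frac{\|\bz-Y_M(\bD_\bt)\|^2}{2\lambda^2}\Big),\qquad Z_M=\int_\cT\cL^C\dd\pi\in(0,1].
\end{equation}
This is the form used by \citet{ST18}. Here and below, $\E$ acts on $Y_M$ only. The SPD is $\pi^C(\bt|\bz,y(\bD_M))=\cL^C(\bt)\pi(\bt)/Z_M$.

\paragraph*{The convergence result}
The quantity to be controlled is
\[
\KL_M=\KL\big(\pi(\bt|\bz)\,\|\,\pi^C(\bt|\bz,y(\bD_M))\big)
=\int_\cT\frac{\cL}{Z}\log\frac{\cL/Z}{\cL^C/Z_M}\dd\pi .
\]
The hypotheses and the limit in the next statement are those of \citet[Proposition 1]{Dam18}.

\begin{Prop}
\label{prop}
Suppose that:
\begin{enumerate}
\item[A1] the support $\cT$ of the prior is bounded,
\item[A2] $y$ is bounded on $\cX\times\cT$,
\item[A3] $C$ is a classical radial kernel, so that $C(\bv,\bv')=\phi(\|\bv-\bv'\|)$ with $\phi$ continuous and $\phi(0)=1$,
\item[A4] $y\in\cH$ (when the trend is known it is subtracted first, and this reads $y-m_\bb\in\cH$),
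\item[A5] the covering distance $h_{\bD_M}=\sup_{\bv\in\cX\times\cT}\min_{j\le M}\|\bv-\bv_j\|$ tends to $0$.
\end{enumerate}
Then $\lim_{M\to\infty}\KL_M=0$, with known or with estimated parameters. With known parameters, we have moreover for every $M$
\begin{equation}
\label{eq:rate}
\KL_M\le\frac{2n\big(\sigma^2+\|y-m_\bb\|_\cH^2\big)}{\lambda^2Z}\,\omega_M,
\qquad\text{where}\quad\omega_M=\sup_{0\le t\le h_{\bD_M}}\big(1-\phi(t)\big).
\end{equation}
\end{Prop}

\noindent\textit{Proof.} The result rests on two inequalities, proved at the end of the paper. The first one is
\begin{equation}
\label{eq:key}
\KL_M\le\frac{1}{\lambda^2Z}\int_\cT\E\big\|Y_M(\bD_\bt)-y(\bD_\bt)\big\|^2\dd\pi(\bt).
\end{equation}
The second one holds for known parameters and every $\bv\in\cX\times\cT$:
\begin{equation}
\label{eq:mse}
\E\big(Y_M(\bv)-y(\bv)\big)^2\le2\big(\sigma^2+\|y-m_\bb\|_\cH^2\big)\,\omega_M .
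\end{equation}
Together they give (\ref{eq:rate}), and $\omega_M\to0$ by A3 and A5. For estimated parameters, we show that the left side of (\ref{eq:mse}) still tends to $0$ uniformly in $\bv$, and (\ref{eq:key}) applies unchanged. \qed

\medskip
Assumptions A1 and A2 are listed for comparison only and are never invoked. The subtraction of a known trend in A4 changes nothing when $m_\bb\in\cH$. It is also implicit in the original proof, whose bound on $|y-\mu^M|$ is proportional to $\|y\|_\cH$ and thus presupposes a centered process, as the case $y=0$ shows. The continuity of $g$ serves only when $\bb$ is estimated, and some such regularity is then necessary. Indeed, a regression function equal to $y$ on the union of the designs and to $0$ elsewhere would give an emulator vanishing outside a countable set.

\begin{Rem}
\label{rem:psi}
Assumptions A3 and A4 refer to a single kernel. If $\bP$ is re-estimated for each $M$ together with $\bb$ and $\sigma^2$, the proof applies word for word provided that they hold uniformly: the functions $\phi$ must be equicontinuous at $0$ and the norms $\|y\|_\cH$ bounded. This covers Mat\'ern kernels of fixed smoothness whose range stays in a compact subset of $(0,\infty)$, since their norms are uniformly equivalent \citep[see][]{Teck20}. Like the original proof, ours says nothing about estimates of $\bP$ that degenerate.
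\end{Rem}

\begin{Rem}
The original argument could also be shortened by appealing to the uniform continuity of the Gaussian log-density in its mean and covariance. One would still have to confine both to a compact set, prove their uniform convergence, and carry it over to the log-likelihood and then to the normalizing constant. Inequality (\ref{eq:key}) replaces these steps. Its proof uses no property of the code, the prior or the emulator besides measurability, and its right side ignores the off-diagonal entries of $V^M(\bt)$.
\end{Rem}

\section{Consequences for the design}
\label{sec:design}

\paragraph*{Restricted designs}
Inequality (\ref{eq:key}) involves the GPE on $\mathbf{X}^f\times\cT$ only. Hence (\ref{eq:rate}) remains true when $h_{\bD_M}$ is replaced with the covering distance of this smaller set. It therefore applies to the designs restricted to $\mathbf{X}^f$ that \citet{Dam18} recommend, which do not satisfy A5 in general. For the Gaussian and Mat\'ern $5/2$ kernels, $1-\phi(t)=O(t^2)$, so $\KL_M$ is at most of the order of the squared covering distance. This rate is crude for smooth kernels. Finer interpolation estimates can be substituted for (\ref{eq:mse}) without touching (\ref{eq:key}).

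\paragraph*{An academic example}
As a statement about arbitrary surrogates, (\ref{eq:key}) is close to optimal. Take $n=1$, $\lambda=1$, $\bz=0$ and a constant code $y=a>0$, so that $Z=e^{-a^2/2}$. Let the surrogate equal $b$ on a set of prior probability $\delta\in(0,1)$ and $a$ elsewhere. Its integrated squared error is $I=\delta(a-b)^2$, and the divergence is
\[
\KL=\log(1-\delta+\delta e^u)-\delta u,\qquad u=(a^2-b^2)/2 .
\]
When $b\to a$, we get $\KL/I\to(1-\delta)a^2/2$, so the power of the error in (\ref{eq:key}) cannot be raised. When $b=0$ and $\delta\to0$, we get
\[
\frac{\KL}{I}\longrightarrow\frac{1/Z-1-\log(1/Z)}{2\log(1/Z)},
\]
so the factor $1/Z$ is needed up to a logarithm. In this second regime, the surrogate creates a false mode where the code fits the data poorly.

\section{Conclusion}
\label{sec:conc}

The convergence of the SPD to the APD follows from two elementary facts. The KL divergence is at most a fixed multiple of the integrated mean squared error of the emulator, and this error is small near a design point. The first fact does not require $Y_M$ to be Gaussian. It could thus serve for other emulators with finite variance, such as the Student process obtained by integrating out $\bb$ and $\sigma^2$, for which the likelihood (\ref{eq:LC}) is not available in closed form.

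\section*{Proof of Proposition \ref{prop}}

\paragraph*{Proof of (\ref{eq:key})}
Let $\gamma(t)=e^{-t^2/2}$ and, for each $\bt$,
\[
a=\|\bz-y(\bD_\bt)\|/\lambda,\qquad B=\|\bz-Y_M(\bD_\bt)\|/\lambda .
\]
Then $\cL=\gamma(a)$ and $\cL^C=\E\gamma(B)$. Jensen's inequality gives $-\log\cL^C\le\E B^2/2$, and $\log t\le t-1$ gives $Z\log(Z_M/Z)\le Z_M-Z$. Hence, all integrands being bounded below,
\[
Z\,\KL_M=\int_\cT\cL\log\frac{\cL}{\cL^C}\dd\pi+Z\log\frac{Z_M}{Z}\le\int_\cT\E F_a(B)\dd\pi,
\]
where
\[
F_a(b)=\gamma(a)\,\frac{b^2-a^2}{2}+\gamma(b)-\gamma(a).
\]
We have $F_a(a)=F_a'(a)=0$ and $F_a''(b)=\gamma(a)+(b^2-1)\gamma(b)\le1+2/e<2$. Taylor's formula and the triangle inequality now yield
\[
F_a(B)\le(B-a)^2\le\|Y_M(\bD_\bt)-y(\bD_\bt)\|^2/\lambda^2,
\]
which proves (\ref{eq:key}).

\paragraph*{Proof of (\ref{eq:mse})}
Let $P$ be the orthogonal projection of $\cH$ onto the span of $k_{\bv_1},\dots,k_{\bv_M}$. By the normal equations, $Pf=c(\cdot)^T\Sigma^{-1}f(\bD_M)$. As $P$ is self-adjoint, (\ref{eq:mean}) and (\ref{eq:var}) become
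\[
y(\bv)-\mu^M(\bv)=\langle y-m_\bb,\,k_\bv-Pk_\bv\rangle_\cH,\qquad V^M(\bv,\bv)=\sigma^2\|k_\bv-Pk_\bv\|_\cH^2 .
\]
Let $\bv'$ be a design point nearest to $\bv$. Since $k_{\bv'}$ lies in the range of $P$,
\begin{equation}
\label{eq:nn}
\|k_\bv-Pk_\bv\|_\cH^2\le\|k_\bv-k_{\bv'}\|_\cH^2=2-2C(\bv,\bv')\le2\omega_M .
\end{equation}
Bounding the squared bias by the Cauchy-Schwarz inequality and adding the variance gives (\ref{eq:mse}). This completes the proof for known parameters, which is the case covered by the original argument.

\paragraph*{Estimated parameters}
For any $\bb$, let $w_\bb$ be the second term on the right of (\ref{eq:mean}). It is a combination of the $k_{\bv_j}$, whose Gram matrix is $\Sigma$, so $\|w_\bb\|_\cH^2=q(\bb)$. Moreover $w_0=Py$. Comparing $\hat\bb$ with $0$, we find
\[
M\hat\sigma^2=\|w_{\hat\bb}\|_\cH^2\le\|w_0\|_\cH^2\le\|y\|_\cH^2,
\]
a bound well known in the absence of a trend \citep[see][]{Kar20}. Thus $V^M(\bv,\bv)\le\hat\sigma^2\le\|y\|_\cH^2/M$, and $r=y-w_{\hat\bb}$ satisfies $\|r\|_\cH\le2\|y\|_\cH$. The bias $y-\mu^M=r-m_{\hat\bb}$ vanishes on $\bD_M$. Subtracting its value at $\bv'$ and using (\ref{eq:nn}), we obtain
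\[
|y(\bv)-\mu^M(\bv)|\le2\|y\|_\cH\sqrt{2\omega_M}+\|g(\bv)-g(\bv')\|\,\|\hat\bb\| .
\]
The last term is zero for a constant trend. In general, it tends to $0$ uniformly in $\bv$ as soon as $\hat\bb$ stays bounded, because $g$ is uniformly continuous.

To bound $\hat\bb$, use linear independence to choose $s$ inputs at which the rows $g(\cdot)^T$ form an invertible matrix $G$. Moving each of them to a nearest design point gives matrices $G_M\to G$. The entries of $G_M\hat\bb$ are values of $m_{\hat\bb}$ on $\bD_M$, hence values of $r$, and $|r(\cdot)|\le\|r\|_\cH\le2\|y\|_\cH$. Therefore $\hat\bb=G_M^{-1}(G_M\hat\bb)$ is bounded for large $M$. The bias and the variance both tend to $0$ uniformly, and (\ref{eq:key}) gives $\KL_M\to0$. \qed

\begin{thebibliography}{}

\bibitem[Birolleau et~al.(2014)]{Bir14}
Birolleau, A., Po\"ette, G., and Lucor, D. (2014).
Adaptive Bayesian inference for discontinuous inverse problems, application to hyperbolic conservation laws.
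\textit{Communications in Computational Physics}, 16(1):1--34.

\bibitem[Csisz\'ar(1991)]{Csi91}
Csisz\'ar, I. (1991).
Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems.
\textit{The Annals of Statistics}, 19(4):2032--2066.

\bibitem[Damblin et~al.(2018)]{Dam18}
Damblin, G., Barbillon, P., Keller, M., Pasanisi, A., and Parent, \'E. (2018).
Adaptive numerical designs for the calibration of computer codes.
\textit{SIAM/ASA Journal on Uncertainty Quantification}, 6(1):151--179. arXiv:1502.07252.

\bibitem[Karvonen et~al.(2020)]{Kar20}
Karvonen, T., Wynne, G., Tronarp, F., Oates, C.~J., and S\"arkk\"a, S. (2020).
Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions.
\textit{SIAM/ASA Journal on Uncertainty Quantification}, 8(3):926--958.

\bibitem[Kennedy and O'Hagan(2001)]{Koh01}
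Kennedy, M. and O'Hagan, A. (2001).
Bayesian calibration of computer models.
\textit{Journal of the Royal Statistical Society, Series B}, 63(3):425--464.

\bibitem[Marzouk and Xiu(2009)]{MX09}
Marzouk, Y. and Xiu, D. (2009).
A stochastic collocation approach to Bayesian inference in inverse problems.
\textit{Communications in Computational Physics}, 6(4):826--847.

\bibitem[Reimann et~al.(2026)]{Rei26}
Reimann, H., Urbainczyk, S., Latz, J., and Teckentrup, A.~L. (2026).
Mitigating surrogate model error in inverse problems via generalised Bayesian inference.
arXiv:2611.37411.

\bibitem[Sacks et~al.(1989)]{Sacks89}
Sacks, J., Welch, W., Mitchell, T., and Wynn, H. (1989).
Design and analysis of computer experiments.
\textit{Statistical Science}, 4(4):409--423.

\bibitem[Salatovic et~al.(2026)]{Sal26}
Salatovic, S., Teckentrup, A.~L., and Krumscheid, S. (2026).
Multilevel Gaussian processes with applications to inverse problems.
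arXiv:2610.23202.

\bibitem[Schaback(1995)]{Scha95}
Schaback, R. (1995).
Error estimates and condition numbers for radial basis function interpolation.
\textit{Advances in Computational Mathematics}, 3(3):251--264.

\bibitem[Senetaire et~al.(2025)]{Sen25}
Senetaire, H., Jeha, P., Mattei, P.-A., and Frellsen, J. (2025).
Learning energy-based models by self-normalising the likelihood.
arXiv:2503.07021.

\bibitem[Sprungk(2020)]{Spr20}
Sprungk, B. (2020).
On the local Lipschitz stability of Bayesian inverse problems.
\textit{Inverse Problems}, 36(5):055015.

\bibitem[Stuart and Teckentrup(2018)]{ST18}
Stuart, A.~M. and Teckentrup, A.~L. (2018).
Posterior consistency for Gaussian process approximations of Bayesian posterior distributions.
\textit{Mathematics of Computation}, 87(310):721--753.

\bibitem[Teckentrup(2020)]{Teck20}
Teckentrup, A.~L. (2020).
Convergence of Gaussian process regression with estimated hyper-parameters and applications in Bayesian inverse problems.
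\textit{SIAM/ASA Journal on Uncertainty Quantification}, 8(4):1310--1337.

\bibitem[Vazquez and Bect(2009)]{VB09}
Vazquez, E. and Bect, J. (2009).
Pointwise consistency of the kriging predictor with known mean and covariance functions.
arXiv:0912.1479.

\bibitem[Villani et~al.(2024)]{Vil24}
Villani, P., Andr\'es-Arcones, D., Unger, J.~F., and Weiser, M. (2024).
Posterior sampling with adaptive Gaussian processes in Bayesian parameter identification.
arXiv:2411.17858.

\bibitem[Wu and Schaback(1993)]{WS93}
Wu, Z. and Schaback, R. (1993).
Local error estimates for radial basis function interpolation of scattered data.
\textit{IMA Journal of Numerical Analysis}, 13(1):13--27.

\bibitem[Yan and Zhang(2017)]{YZ17}
Yan, L. and Zhang, Y.-X. (2017).
Convergence analysis of surrogate-based methods for Bayesian inverse problems.
\textit{Inverse Problems}, 33(12):125001.

\end{thebibliography}

\end{document}
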